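\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cut}{\mathsf{cut}}
\newcommand{\con}{\mathsf{c}}
\newcommand{\weak}{\mathsf{w}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\G}{\mathcal{G}}

\title{The Herbrand content of LK with $\Pi_2/\Sigma_2$ cuts\\ by bounded quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afshari, Hetzl and Leigh associate to an LK-proof with prenex $\Pi_2/\Sigma_2$ cuts an acyclic grammar covering the Herbrand sets reachable by cut reduction under two restrictions. We give an elementary proof of their theorem: label the quantifiers by numerical bounds and check that the labels survive reduction. The grammar obtained is of order $1$, with a coarser language than theirs. This proves the whole theorem when a block of like quantifiers counts as one quantifier. When blocks may be split, we prove its claims on validity and on weak-side-first reduction unchanged, and its general claim under a linearity proviso. A counterexample shows that the proviso cannot be dropped.
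\end{abstract}

\section{Introduction}

A cut-free proof of an existential formula displays a finite set of instances whose disjunction is a tautology, its Herbrand set. A proof with cuts may have many cut-free forms, and it is natural to ask for a single finite description covering the Herbrand sets of all of them.

Tree grammars supply such descriptions. They were introduced for $\Pi_1$-cuts by Hetzl~\cite{Het12} (see also~\cite{HS13}), and Afshari, Hetzl and Leigh~\cite{AHL16} treat prenex $\Pi_2/\Sigma_2$ cuts by recursion schemes of order $2$. The method has since been extended to all prenex cuts~\cite{AHL20} and to arbitrary cuts~\cite{AEL23}, and Enqvist-Pyk~\cite{Enq26} has recast it as a functional interpretation. These approaches attach a higher-order program to each formula of each sequent. To follow a cut reduction one has to compare the programs before and after it.

The present paper shows that the main theorem of~\cite{AHL16} needs much less. We only record how deeply the terms of the original proof may be nested in a witness. Each cut is labelled by a number or by a finite set of pairs of numbers. One induction shows that labels exist, and under reduction they are kept, restricted or merged. Validity follows by reading the labels as bounds on the quantifiers, without recourse to cut elimination. The price is a larger language: we say nothing about the language equalities which \cite{AHL16} establishes, besides its main theorem, for its particular grammar.

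Several ingredients are familiar. That witnesses are composed from terms of the original proof is the theme of~\cite{Het10}. Replacing witnesses by bounds or finite sets is the idea of the bounded and herbrandised functional interpretations~\cite{FO05,FF17}. Our sets of pairs behave like intersection types~\cite{CD80}, and their preservation is a form of subject reduction.

Call a prenex formula \emph{$\forall\exists$} if its prefix is a non-empty block of universal quantifiers followed by a non-empty block of existential ones, and call its dual \emph{$\exists\forall$}. A cut on such formul\ae{} is \emph{alternating}. In a cut on quantified formul\ae{}, the \emph{strong} premise is the one whose cut formula begins with $\forall$, and the other is \emph{weak}. An alternating cut is \emph{linear} if no $\exists\forall$ ancestor of its $\exists\forall$ formula (that formula included) is obtained by contraction or lies in the strong premise of an alternating cut.

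\begin{theorem}\label{thm:main}
Let $\pi$ be a proof of $\exists\vec v F$, with $F$ quantifier-free, whose cut formul\ae{} are prenex $\Pi_2$ or $\Sigma_2$. There is an acyclic context-free grammar $\G$ with the following properties.
\begin{enumerate}
\item[(a)] $\bigvee_{\vec t\in L(\G)}F(\vec t)$ is a tautology.
\item[(b)] $L(\G)$ contains the Herbrand set of each cut-free proof reached from $\pi$ by always reducing the weak side of a cut before the strong side.
\item[(c)] $L(\G)$ contains the Herbrand set of each cut-free proof reached from $\pi$ by reductions in which
\begin{enumerate}
\item[(1)] a contraction on a $\forall\exists$ cut formula is reduced only if the cut is linear;
\item[(2)] two cuts on $\forall\exists$ formul\ae{} of the same sequent are permuted only if the lower cut is linear.
\end{enumerate}
\end{enumerate}
\end{theorem}

Parts (a) and (b) are as in \cite[Theorem~1.1]{AHL16}. The restrictions in the last part of that theorem are as follows, where we take `$\Pi_2$' to mean genuinely $\Pi_2$, as in Section~4 of that paper.
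\begin{enumerate}
\item[$(1^\circ)$] A contraction on a $\forall\exists$ cut formula is reduced only if no other reduction applies to the cut.
\item[$(2^\circ)$] The permutation in (2) is never made.
\end{enumerate}
Restriction $(2^\circ)$ implies (2). Under $(1^\circ)$ the weak premise ends with an $\exists$-inference on the cut formula. If the leading block has length one, or if blocks are treated as single quantifiers and so introduced at once, the cut is then linear. In these cases (c) includes the original claim. If a block can be split, $(1^\circ)$ leaves the rest of the block unconstrained, and the original claim, read to the letter, is false (Proposition~\ref{prop:counter}). Linearity is our correction. It is close to the hypothesis of the lemma on which that claim rests, \cite[Lemma~4.4]{AHL16}, which excludes contractions on the cut formula throughout the weak premise.

Sections~\ref{sec:grammar} and~\ref{sec:pres} prove (a) and (c), and with them the entire theorem when blocks are not split. Section~\ref{sec:blocks} is needed only for split blocks.

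\section{The system LK}\label{sec:LK}

We use the one-sided calculus of~\cite{AHL16}, leaving exchange implicit. The axioms are $A,\bar A$ for atomic $A$, where the bar denotes the de Morgan dual, and the rules are
\begin{gather*}
\frac{A,B,\Gamma}{A\lor B,\Gamma}\,{\lor}\qquad
\frac{A,\Gamma\quad B,\Delta}{A\land B,\Gamma,\Delta}\,{\land}\qquad
\frac{A(\alpha),\Gamma}{\forall vA(v),\Gamma}\,\forall_\alpha\qquad
\frac{A(t),\Gamma}{\exists vA(v),\Gamma}\,\exists_t\\[1ex]
\frac{\Gamma}{A,\Gamma}\,\weak\qquad
\frac{A,A,\Gamma}{A,\Gamma}\,\con\qquad
\frac{A,\Gamma\quad\bar A,\Delta}{\Gamma,\Delta}\,\cut
\end{gather*}
The formul\ae{} displayed in the premises are \emph{auxiliary}, the one displayed in the conclusion is \emph{principal}, and $t$ is a \emph{witness}. Eigenvariables are distinct, occur only above their inference, and are renamed when necessary.

The reductions below apply to any sub-proof, up to the order of premises. In the first five the displayed inferences act on the cut formula. In the last two $\mathsf r$ is any inference that does not, possibly a cut.
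\[
\begin{array}{lrcl}
\text{axiom}&\cut(\rho_0,\text{axiom})&\red&\rho_0\\
\text{Boolean}&\cut({\land}(\rho_0,\rho_1),{\lor}\rho_2)&\red&\cut(\rho_0,\cut(\rho_1,\rho_2))\\
\text{quantifier}&\cut(\forall_\alpha\rho_0,\exists_t\rho_1)&\red&\cut(\rho_0[t/\alpha],\rho_1)\\
\text{weakening}&\cut(\weak\rho_0,\rho_1)&\red&\weak^*\rho_0\\
\text{contraction}&\cut(\con\rho_0,\rho_1)&\red&\con^*\cut(\cut(\rho_0,\rho_1),\rho_1)\\
\text{permutation}&\cut(\mathsf r\rho_0,\rho_1)&\red&\mathsf r\,\cut(\rho_0,\rho_1)\\
&\cut(\mathsf r(\rho_0,\rho_1),\rho_2)&\red&\mathsf r(\rho_0,\cut(\rho_1,\rho_2))
\end{array}
\]
Weakening, contraction and permutation steps \emph{act on} the premise written first. The sequences in (b), called \emph{weak-first}, are those in which a step acts on a strong premise only if the weak premise ends with an $\exists$-inference on the cut formula.

Fix a proof $\pi$ of $E=\exists v_1\dots\exists v_kF$ as in Theorem~\ref{thm:main}, and a constant $\kappa$. Free variables of $\pi$ other than eigenvariables are regarded as constants. Every formula in $\pi$ or in a reduct is prenex $\Pi_2$ or $\Sigma_2$, so $\land$ and $\lor$ act only on quantifier-free formul\ae{}. A formula or cut without quantifier alternation is \emph{plain}. Thus a plain formula is quantifier-free, purely existential or purely universal, and we take these three classes to be disjoint. The number of sequents in a proof $\rho$ is $|\rho|$.

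The \emph{Herbrand set} of a cut-free reduct of $\pi$ consists of the $k$-tuples of witnesses along the chains of $\exists$-inferences leading to $E$, padded with $\kappa$ if the chain starts at a weakening. These terms are closed, since such a proof has no $\forall$-inferences.

\section{Proof grammars and labels}\label{sec:grammar}

Informally, the weak premise of a cut on $\forall x\exists y\,G$ puts questions $x$ and the strong premise returns answers $y$. Suppose the answer to $\alpha$ is $f(\alpha)$, and the weak premise asks first about $\kappa$ and then about the answer it received. A question of depth $0$ has an answer of depth $1$, and a question of depth $1$ has an answer of depth $2$. The label $\{(0,1),(1,2)\}$ is all that we retain of this exchange.

\subsection{Terms and production rules}

Let $W$ be the set of witnesses in $\pi$. Put $T_0=\{\kappa\}$. Let $T_{n+1}$ consist of $T_n$ and all terms obtained from a member of $W$ by replacing each occurrence of a variable by some member of $T_n$. These sets are finite.

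The context-free tree grammar $\G_\pi$ has start symbol $S$, unary non-terminals $X_0,\dots,X_{|\pi|}$, and production rules
\begin{align*}
S&\to\langle X_{|\pi|}(\kappa),\dots,X_{|\pi|}(\kappa)\rangle,&
X_{i+1}(x)&\to X_i(X_i(x)),\\
X_0(x)&\to x,&
X_0(x)&\to t(x,\dots,x)\quad(t\in W).
\end{align*}
Here the tuple has length $k$, and $t(x,\dots,x)$ is $t$ with all variables replaced by $x$. As usual, outermost non-terminals may be rewritten first, so that copies of an argument are rewritten independently. The grammar is acyclic and has at most $2|\pi|+2$ rules. By induction on $i$, if $u$ generates $T_n$ then $X_i(u)$ generates $T_{n+2^i}$. Hence
\begin{equation}\label{eq:lang}
L(\G_\pi)=(T_{2^{|\pi|}})^k.
\end{equation}

\subsection{Labels}

A \emph{label} for a plain formula is a natural number. A label for a $\forall\exists$ formula is a pair $(m,n)$ of natural numbers, and a label for an $\exists\forall$ formula is a finite non-empty set $R$ of such pairs. We write labels as superscripts.

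Let $\ell$ assign a natural number, its \emph{level}, to each variable. An \emph{$\ell$-substitution} sends each variable $\alpha$ into $T_{\ell(\alpha)}$. We write $t\le_\ell n$ if $t\theta\in T_n$ for all $\ell$-substitutions $\theta$.

For a proof $\rho$ and a labelling $\Gamma$ of its end-sequent we define $\rho\Vdash_\ell\Gamma$, read `$\rho$ \emph{supports} $\Gamma$', by recursion on $\rho$. An axiom supports every labelling. Otherwise each immediate sub-proof must support its own end-sequent, in which the side formul\ae{} keep their labels and the auxiliary formul\ae{} are labelled as follows.
\begin{description}
\item[$\lor$, $\land$, $\weak$, $\con$.] They inherit the label of the principal formula.
\item[$\forall_\alpha$ with principal label $m$ or $(m,n)$.] The level of $\alpha$ is set to $m$. The auxiliary formula inherits the label, except that $(m,n)$ becomes $n$ if that formula is plain.
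\item[$\exists_t$ with principal label $n$.] We require $t\le_\ell n$. The auxiliary formula has label $n$.
\item[$\exists_t$ with principal label $R$.] We require $R_t=\{(m,n)\in R\mid t\le_\ell m\}$ to be non-empty. The auxiliary formula has label $R_t$ or, if it is plain, $\min\{n\mid(m,n)\in R_t\}$.
\item[Plain cut.] For some $n$, both premises are supported with label $n$ on the cut formula.
\item[Alternating cut.] For some $R$, the weak premise is supported with label $R$, and the strong premise is supported with label $(m,n)$ for \emph{each} $(m,n)\in R$.
\end{description}
We call $n$ or $R$ the label of the cut. The labels of cuts inside the strong premise may depend on the pair $(m,n)$.

To \emph{relax} a label is to increase it on a purely existential formula, decrease it on a purely universal one, enlarge it on an $\exists\forall$ one, or change it arbitrarily on a quantifier-free one.

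\begin{lemma}\label{lem:mono}
Suppose $\rho\Vdash_\ell\Gamma$, and let $\theta$ be a substitution with $\alpha\theta\le_{\ell'}\ell(\alpha)$ for all variables $\alpha$ of $\rho$ other than its eigenvariables. If $\Gamma'$ arises from $\Gamma\theta$ by relaxing some (possibly none) of the labels, then $\rho\theta\Vdash_{\ell'}\Gamma'$.
\end{lemma}
\begin{proof}
By induction on $\rho$, keeping the labels of cuts. At $\forall_\alpha$ the new level of $\alpha$ is at most the old one, so we may put $\alpha\theta=\alpha$. At $\exists_t$, note that $t\le_\ell n$ implies $t\theta\le_{\ell'}n$. So the requirement is still met and $R_t$ can only grow, which relaxes the auxiliary label. The other cases are immediate.
\end{proof}

\subsection{Language}

We show that $\pi$ supports the bound in~\eqref{eq:lang}. Call $\ell,\Gamma$ \emph{$d$-generous on} an interval $[b,N]$ if
\begin{itemize}
\item all levels, all labels of purely universal formul\ae{} and all first components of labels of $\forall\exists$ formul\ae{} are at most $b$;
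\item all labels of purely existential formul\ae{} and all second components of labels of $\forall\exists$ formul\ae{} are at least $N$;
\item for each $m\in[b,N]$, each label of an $\exists\forall$ formula contains some $(m,n)$ with $n\le m+d$.
\end{itemize}
This property persists when the interval shrinks or $d$ grows.

\begin{lemma}\label{lem:exist}
Let $\rho$ be a sub-proof of $\pi$, let $d\ge1$ and $N\ge b+2^{|\rho|}d$. If $\ell,\Gamma$ is $d$-generous on $[b,N]$ then $\rho\Vdash_\ell\Gamma$. In particular $\pi\Vdash_0E^{2^{|\pi|}}$.
\end{lemma}
\begin{proof}
By induction on $\rho$. Axioms are trivial, and for $\lor,\land,\weak,\con,\forall$ the premises are $d$-generous on the same interval.

At $\exists_t$ we have $t\in W$, so $t\le_\ell b+1$. As $b+1\le N$, this settles the case of a plain principal formula. If the principal label is $R$, then $R_t$ contains all $(m,n)\in R$ with $m>b$. So it is non-empty, and a plain auxiliary formula receives a label at most $b+1+d$. The premise is therefore $d$-generous on $[b+2d,N]$. This interval is long enough, because $2^{|\rho|}-2\ge2^{|\rho|-1}$.

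At a cut, let $\rho_0$ prove the strong and $\rho_1$ the weak premise (in either order for a quantifier-free cut). Put $w_i=2^{|\rho_i|}$, so that $N\ge b+2w_0w_1d$. Label a plain cut by $n=b+w_1d$. The weak premise is then $d$-generous on $[b,n]$ and the strong premise on $[n,N]$, where $N-n\ge w_0d$. For an alternating cut put
\[
e=w_0d,\qquad M=b+w_1e,\qquad R=\{(m,m+e)\mid b\le m\le M\},
\]
and note that $M+e\le N$. With label $R$ the weak premise is $e$-generous on $[b,M]$. With label $(m,m+e)\in R$ the strong premise is $d$-generous on $[m,m+e]$. In each case the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:sound}
The formula $\bigvee_{\vec t\in L(\G_\pi)}F(\vec t)$ is a tautology.
\end{lemma}
\begin{proof}
Fix a truth assignment to the closed atoms. Evaluate a sentence $A^n$ by letting its quantifiers range over $T_n$, and $A^{(m,n)}$ by letting the first block range over $T_m$ and the second over $T_n$. An $\exists\forall$ sentence $A^R$ is true if it is true in the latter sense for some $(m,n)\in R$.

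We claim that if $\rho\Vdash_\ell\Gamma$ and $\theta$ is an $\ell$-substitution, then some member of $\Gamma\theta$ is true. Argue by induction on $\rho$, supposing the side formul\ae{} false. At $\forall_\alpha$, apply the induction hypothesis with $\alpha\theta$ ranging over $T_m$. At $\exists_t$, the term $t\theta$ lies in $T_n$, respectively in $T_m$ for every $(m,n)\in R_t$, so truth passes from the auxiliary to the principal formula. At an alternating cut the weak premise makes the $\forall\exists$ formula false for some pair in $R$, while the strong premise makes it true for all of them, a contradiction. Plain cuts and the remaining rules are immediate. Now apply Lemma~\ref{lem:exist} and~\eqref{eq:lang}.
\end{proof}

\section{Label preservation}\label{sec:pres}

\begin{theorem}\label{thm:pres}
If $\rho\Vdash_\ell\Gamma$ and $\rho\red\rho'$ by a step obeying (1) and (2), then $\rho'\Vdash_\ell\Gamma$.
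\end{theorem}

Replacing a sub-proof by one that supports at least the same labellings preserves support. So we may assume that the step reduces the last cut of $\rho$. The label of that cut gives each of its two cut formul\ae{} a single label, with one exception: a $\forall\exists$ formula runs through the set $R$. Linearity removes the exception.

\begin{lemma}\label{lem:linear}
The label of a linear cut can be taken to be a singleton.
\end{lemma}
\begin{proof}
Unfold the definition of support in the weak premise. By linearity the $\exists\forall$ ancestors of the cut formula form one chain, and each of them is labelled just once. The labels shrink along the chain, which ends at a weakening or at an inference $\exists_t$ with plain auxiliary formula. Choose a pair $r$ in the last label; in the second case choose it in $R_t$ and attaining the minimum. Then $r$ belongs to every label on the chain. Replacing these labels by $\{r\}$ violates no requirement and changes no other label. The strong premise is already supported with label $r$.
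\end{proof}

We now prove Theorem~\ref{thm:pres} by going through the reductions.

\subsection{Cut permutation}

Let $\rho_0$ prove $A,B,\Delta$, and consider
\[
\cut_B(\cut_A(\rho_0,\rho_1),\rho_2)\ \red\ \cut_A(\cut_B(\rho_0,\rho_2),\rho_1).
\]
Suppose first that $B$ has a single label $b$. Then the upper cut is labelled once, and $\rho_0\Vdash_\ell A^a,B^b,\Delta$ for each label $a$ that it gives to $A$. Both cuts can therefore keep their labels.

By (2) and Lemma~\ref{lem:linear}, the case remains in which $B$ is $\forall\exists$ and $A$ is not. Let $R$ label the lower cut. For each $b\in R$ the upper cut has a label $a_b$, with $\rho_0\Vdash_\ell A^{a_b},B^b,\Delta$. Put
\[
a=\begin{cases}
\bigcup_{b}a_b&\text{if $A$ is $\exists\forall$,}\\
\min_b a_b&\text{if $A$ is purely universal,}\\
\max_b a_b&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:mono}, $\rho_0\Vdash_\ell A^a,B^b,\Delta$ for all $b\in R$. Whatever a cut labelled $a$ demands of $\rho_1$ was already demanded by one of the $a_b$. So we may label the new cuts on $B$ and $A$ by $R$ and $a$.

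\subsection{Contraction reduction}

By (1) and Lemma~\ref{lem:linear} we may assume that the contracted formula $A$ has a single label $a$. Both copies of $A$ in the end-sequent of $\rho_0$ carry this label. Give both new cuts the label of the old one. The two copies of each side formula of $\rho_1$ have equal labels, as the contractions $\con^*$ require.

\subsection{Quantifier reduction}

Consider $\cut(\forall_\alpha\rho_0,\exists_t\rho_1)$. If the cut is plain with label $n$, then $\alpha$ has level $n$ and $t\le_\ell n$. By Lemma~\ref{lem:mono} the label $n$ serves for $\cut(\rho_0[t/\alpha],\rho_1)$.

Suppose the label is $R$. For each $(m,n)\in R_t$ we have $t\le_\ell m$. So by Lemma~\ref{lem:mono}, $\rho_0[t/\alpha]$ supports its end-sequent with label $(m,n)$ on the new cut formula, or with label $n$ if that formula is plain. Label the new cut by $R_t$ or by $\min\{n\mid(m,n)\in R_t\}$ accordingly. This is the label that $\rho_1$ supports.

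\subsection{Remaining reductions}

Suppose the cut is permuted with an inference $\mathsf r$ other than a cut. The requirement of $\mathsf r$ and its auxiliary labels depend only on $\ell$ and on its principal label, so the cut can keep its label. If $\mathsf r$ is $\forall_\alpha$, the level of $\alpha$ is irrelevant to the other premise of the cut by Lemma~\ref{lem:mono}.

In a weakening reduction, $\weak\rho_0$ supports its end-sequent for at least one label of the cut formula. Hence $\rho_0$ supports the side formul\ae{}, and $\weak^*$ adds the others with any labels. Axiom and Boolean reductions concern quantifier-free formul\ae{}, whose labels are irrelevant by Lemma~\ref{lem:mono}. This proves Theorem~\ref{thm:pres}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Take $\G=\G_\pi$ and $N=2^{|\pi|}$. Part (a) is Lemma~\ref{lem:sound}. If $\pi'$ is a cut-free proof as in (c), then $\pi'\Vdash_0E^N$ by Lemma~\ref{lem:exist} and Theorem~\ref{thm:pres}. Every formula in $\pi'$ inherits the label $N$, so every witness lies in $T_N$. Now use~\eqref{eq:lang}.
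\end{proof}

The steps restricted by (1) and (2) act on a strong premise. So if leading blocks have length one, or blocks are treated as single quantifiers, a weak-first sequence makes these steps only at linear cuts. Then (b) is an instance of (c), and the proof is complete.

\section{Split quantifier blocks}\label{sec:blocks}

It remains to see what happens when the strong side is reduced after only part of a block has been instantiated on the weak side.

\subsection{Weak-first reduction}

\begin{proposition}\label{prop:weak}
There is a finite set $U$ containing all witnesses of all cut-free proofs reached from $\pi$ by weak-first sequences.
\end{proposition}

Adding to $\G_\pi$ the rules $S\to\vec t$ for $\vec t\in(U\cup\{\kappa\})^k$ preserves (a) and (c) and secures (b), which gives Theorem~\ref{thm:main} in general. The proof of the proposition is a continuation-passing translation of a standard kind~\cite{DJS97,CH00}, with a choice of answers in the manner of Friedman~\cite{Fri78}. It is akin to the schemes of~\cite{AHL20,AEL23}, but uses only one term for each proof.

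\begin{proof}
We use the simply typed $\lambda$-calculus with pairs and projections $p_0,p_1$ over base types $\iota$ and $o$. Its constants are the first-order constants and function symbols, over $\iota$, together with $\bot:o$, $\sqcup:o\to o\to o$ and $\out:\iota\to o$. Put $\sigma_A=o$ for quantifier-free $A$ and $\sigma_A=\tau_A\to o$ otherwise, where
\[
\tau_{\forall vB}=\iota\times\sigma_{\bar B},\qquad
\tau_{\exists vB}=(\iota\times\sigma_B)\to o.
\]
For $p:\sigma_A$ and $q:\sigma_{\bar A}$, let $p\bullet q$ be $qp$ if $A$ begins with $\forall$, $pq$ if $A$ begins with $\exists$, and $p\sqcup q$ if $A$ is quantifier-free.

Give each quantified formula $A$ of a sequent its own variable of type $\tau_A$. A quantifier-free formula has no variable, and for it $\lambda y.M$ means $M$. We assign to each proof $\rho$ a term $M_\rho:o$. In the table, $M_0,M_1$ belong to the premises, $x$ to the principal formula, and $y,y'$ to the auxiliary formul\ae{}.
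\[
\begin{array}{ll@{\qquad\qquad}ll}
\text{axiom}&\bot&\exists_t&x\langle t,\lambda y.M_0\rangle\\
\lor,\weak&M_0&\forall_\alpha&(\lambda y.M_0[p_0x/\alpha])\bullet p_1x\\
\land&M_0\sqcup M_1&\cut&(\lambda y.M_0)\bullet(\lambda y'.M_1)\\
\con&M_0[x/y,x/y']
\end{array}
\]
We may assume $k\ge1$. For a proof $\rho$ of $E$, obtain the closed term $\hat M_\rho$ by substituting $e_k$ for the variable of $E$ in $M_\rho$, where
\[
e_1=\lambda\langle u,q\rangle.\,\out(u)\sqcup q,\qquad
e_{j+1}=\lambda\langle u,q\rangle.\,\out(u)\sqcup q\,e_j.
\]
Every simply typed term has a normal form~\cite{GLT89}. That of $\hat M_\pi$ is closed and of type $o$, so it is built by $\sqcup$ from $\bot$ and terms $\out(t)$ with $t$ a closed first-order term. Let $U$ be the finite set of these $t$.

Interpret $\iota$ as the discretely ordered set of closed terms, $o$ as $\{0<1\}$, and function types by monotone functions. Interpret $\bot$ as $0$ and $\sqcup$ as maximum, and let $\out(t)=0$ exactly if $t\in U$. Then $\hat M_\pi$ has value $0$. For cut-free $\pi'$, unfolding the $e_j$ shows that $\hat M_{\pi'}$ is the maximum of $\out(t)$ over the witnesses $t$ of $\pi'$. By monotonicity it thus suffices to show that a weak-first step never increases the value of the cut it reduces, under any assignment to the variables.

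A cut on quantified formul\ae{}, with $M_0$ on the strong side, equals $M_1[\lambda y.M_0/y']$. If the weak premise ends with $\exists_t$ on the cut formula, then $M_1=y'\langle t,q\rangle$ with $y'$ not free in $q$, and the cut also equals $M_0[\langle t,q\rangle/y]$. A step acting on the weak premise merely distributes the first substitution over the last line of that premise's translation. A weak-first step acting on the strong premise does the same with the second substitution. A quantifier step evaluates the projections of $\langle t,q\rangle$. None of these changes the value.

A quantifier-free cut is a maximum. Axiom, Boolean and contraction steps preserve its value, and a weakening step cannot increase it. A permutation replaces a term $C[M]\sqcup M'$ by $C[M\sqcup M']$, where the context $C$ binds no variable of $M'$. If the former is $0$ then $M'$ is $0$, so the latter equals $C[M]$ and is $0$ too.
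\end{proof}

\subsection{A counterexample}

The example below adapts the well-known loop arising from a cut between two contractions.

\begin{proposition}\label{prop:counter}
There is a proof of a prenex $\Sigma_1$ formula, with a single cut on $\forall z\forall x\exists y\,P(x,y)$, whose cut-free reducts under $(1^\circ)$ and $(2^\circ)$ contain witnesses of unbounded depth. Hence no finite language, and so no acyclic grammar, covers their Herbrand sets.
\end{proposition}

\begin{proof}
Let $A(s)=\exists yP(s,y)$ and $B=\forall xA(x)$, so that the cut formula is $\forall zB$. The end formula $E$ is now the existential closure of $\bigwedge_{i=1}^3(P(u_i,w_i)\lor\bar P(u_i,w_i))$. If $\Lambda$ consists of at most three literals in $P$, then $\Lambda,E$ has an evident cut-free proof in which only ancestors of $E$ are weakened. All proofs below are built on these, so no weakening reduction ever applies. We suppress contractions on $E$, past which cuts may be permuted freely.

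\emph{The proofs.} Start from $\bar P(\kappa,\beta_1),\bar P(\beta_1,\beta_2),\bar P(\beta_2,\beta_3),E$. Turn the third, second and first literal, in this order, into $\bar B$, and contract the first with the third. This gives a proof $Q$ of $\bar B,\bar B,E$. Let $\hat Q=\exists\,\con\,Q$ prove $\exists z\bar B,E$. Here and below, a quantifier inference without subscript introduces $z$.

A cut-free proof $K$ of $A(\alpha),A(\alpha'),E$ has \emph{degree} $n$ if $f^n(\alpha')$ is among the witnesses for $A(\alpha)$ and $f^n(\alpha)$ is among those for $A(\alpha')$. Starting from $P(\alpha,f\alpha'),P(\alpha',f\alpha),E$ we get a proof of degree $1$. Let $K_\gamma=\forall_\alpha(K[\gamma/\alpha'])$, a proof of $B,A(\gamma),E$, and put
\[
\pi(K)=\cut(\con\,\forall\,\forall\,\forall_{\alpha'}\forall_\alpha K,\ \hat Q),
\]
where the lowest $\forall$ acts on the descendant of $A(\alpha)$.

\emph{The loop.} Only the contraction reduction applies to this cut, so it obeys $(1^\circ)$. Follow it by a quantifier step, a contraction step on $\bar B$, and permutations with $\forall$-inferences:
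\begin{align}
\pi(K)&\red\cut\bigl(\cut(\forall\,\forall\,\forall_{\alpha'}K_{\alpha'},\hat Q),\ \hat Q\bigr)\notag\\
&\red\cut\bigl(\cut(\forall\,\forall_{\alpha'}K_{\alpha'},\con\,Q),\ \hat Q\bigr)\label{eq:exit}\\
&\red\cut\bigl(\con\,\cut(\cut(Q,\forall\,\forall_\gamma K_\gamma),\forall\,\forall_\delta K_\delta),\ \hat Q\bigr)\notag\\
&\red^*\cut\bigl(\con\,\forall\,\forall\,\forall_\delta\forall_\gamma J,\ \hat Q\bigr),
\qquad J=\cut(\cut(Q,K_\gamma),K_\delta).\notag
\end{align}
Here $K_\gamma$ faces the descendant of the first and third literals of $Q$. The inferences on the two sides of a cut can be brought down in any interleaving, and we have chosen the one that makes the result $\pi(J)$, with $\gamma,\delta$ for $\alpha,\alpha'$.

\emph{If $K$ has degree $n$, then $J$ reduces to a cut-free proof of degree $2n$.} A cut can be \emph{pushed up} a premise in which its formula is a literal or begins with $\exists$, until copies of it stand directly below the axioms or $\exists$-inferences introducing that formula. This takes only permutations and contraction steps obeying $(1^\circ)$ and $(2^\circ)$. It terminates by induction on the number of contractions on the formula, and then on the height of the premise.

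Push the cuts of $J$ up $Q$, and treat the three resulting cuts from the top down. Each then has the form $\cut(\forall_\alpha K',\exists_t\forall_\beta\rho)$, with $K'$ and $\rho$ cut-free. Make the quantifier step, push the cut on $A(t)$ up $K'[t/\alpha]$, and make the quantifier steps there. Remove the resulting atomic cuts, topmost first, by pushing them up to axioms. Nothing is erased. So the formul\ae{} of the conclusion retain their witnesses from $K'[t/\alpha]$, and those from $\rho[s/\beta]$ for each witness $s$ for $A(t)$.

The top cut thus gives $A(\gamma)$ the witness $f^n(\beta_2)$. The middle cut substitutes $f^n(\delta)$ for $\beta_2$ and gives $A(\delta)$ the witness $f^n(\beta_1)$. The bottom cut substitutes $f^n(\gamma)$ for $\beta_1$. The result has degree $2n$.

\emph{Leaving the loop.} Starting at degree $1$, we therefore reach proofs $\pi(K)$ with $K$ of arbitrarily large degree $n$. In $K$ the atom $P(\alpha,f^n\alpha')$ stems from an axiom, whose other half can only be an ancestor of $E$. So $f^n(\alpha')$ is a witness for $E$. Reduce $\pi(K)$ to~\eqref{eq:exit}, permute the upper cut past $\forall\,\forall_{\alpha'}$, and eliminate $\cut(K_{\alpha'},\con\,Q)$ as above. After a quantifier step, the lower cut is eliminated in the same way. The resulting cut-free proof has an instance of $f^n(\alpha')$ among its witnesses.
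\end{proof}

\section{Conclusion}

For prenex $\Pi_2/\Sigma_2$ cuts and reductions obeying (1) and (2), the Herbrand content of a proof $\pi$ is controlled by one number: in no cut-free reduct are the terms of $\pi$ nested more than $2^{|\pi|}$ deep. The two restrictions have a common explanation. The strong premise of an alternating cut is used with several labels, and the restricted steps are safe when one label suffices. For split blocks, restrictions $(1^\circ)$ and $(2^\circ)$ do not ensure this and finiteness can fail, although it continues to hold for weak-first reduction.

\end{document}
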